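# ANISOTROPIC ADAPTIVE APPROXIMATION OF OBSTACLE PROBLEMS WITH NON-SMOOTH CONTACT ZONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the obstacle problem for $-\Delta+\beta$ in $d\ge2$ dimensions with arbitrary $C^\infty$ data. We assume neither nondegeneracy nor regularity of the free boundary. In the interior of the domain, the solution can be approximated in $H^1$ by $N$ affine copies of one fixed high-order B-spline with error $\mathcal O(N^{-s})$, for every $s<\min\{3/(d-1),2/(d-2)\}$. For $d\le4$ this threshold is twice the barrier for isotropic spline wavelets, and for $d=2,3$ it is best possible for such approximations. The proof rests on a uniform estimate of codimension two for the region where the solution is not piecewise smooth. This estimate also shows that the third derivatives on the non-contact set lie locally in $L_p$ for all $p<2$, up to the free boundary. For nondegenerate data, the curvature of the regular free boundary lies in $L_p$ for all $p<1$, up to the singular set.

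## 1. Introduction

Obstacle problems describe contact, filtration and optimal stopping, and they are the basic example of an elliptic variational inequality (EVI). Adaptive solvers are measured against the best $N$-term approximation, so one needs to know how fast this approximation converges. For equations, Besov regularity gives the answer [8]. For inequalities, the answer depends on the unknown geometry of the contact zone.

Rometsch and Urban [22] propose an adaptive wavelet method for EVIs and test it in one dimension, where the benchmark rate is limited by the order of the wavelets. They close with the question of how well a possibly non-smooth contact zone can be represented in higher dimensions, and they point to the choice between isotropic and anisotropic functions. For $d\ge2$, isotropic spline wavelets cannot exceed the rate $3/(2d-2)$, even if the free boundary is a sphere. Anisotropic functions do better along smooth interfaces. However, smooth data do not imply a smooth interface. Even in the nondegenerate case, the contact zone can have infinitely many components, and its singular set can have dimension $d-1$ [25].

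In this paper we show that anisotropy pays off regardless of these singularities. We consider the operator $-\Delta+\beta$ with arbitrary $C^\infty$ load and obstacle, and we set
$$s_d:=\frac3{d-1}\quad(d=2,3,4),\qquad s_d:=\frac2{d-2}\quad(d\ge5).\tag{1.1}$$
Our results are the following.

- In the interior of the domain, affine copies of a B-spline of order $m\ge20$ approximate the solution in $H^1$ at every rate $s<s_d$ (Theorem 6.1). For $d=2,3$, no rate above $s_d$ is possible in general (Proposition 3.1).
- If the domain is smooth and the obstacle is negative on its boundary, suitable conforming Galerkin spaces achieve the same rates (Corollary 6.2). The halving of the rate that Falk's estimate allows, see [10] and [22, Section 5.1], does not occur.
- On the non-contact set, $D^ku$ lies locally in $L_p$ up to the free boundary for $3\le k\le6$ and $p<2/(k-2)$. This threshold is sharp. For nondegenerate data the same holds for all $k\ge3$, and the curvature of the regular free boundary lies locally in $L_p$ for $p<1$ (Theorem 5.4).

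These are results on the benchmark itself. We do not give an algorithm that selects the $N$ functions.

Two lines of earlier work are relevant. The first is the approximation of functions with a smooth or piecewise smooth interface by parabolically scaled atoms [5, 9, 18, 20]. There the regularity of the interface is a hypothesis. We use parabolic scaling in Lemma 3.3, together with tree approximation [7] and one-sided approximation [19].

The second is the regularity theory of the obstacle problem. The Sobolev threshold across the free boundary goes back to Brezis [2]. Regular points are treated in [3, 17], planar problems with constant data in [23], and singular points in [4, 11, 12, 24]. The result closest to ours is due to Franceschini and Zatoń [14]. They show that a given solution with nondegenerate data has expansions of every order at all singular points outside a set of Hausdorff dimension at most $d-2$. We use their theorem. It does not control the regular points at which the free boundary is strongly curved, and these determine the cost of approximation. Deriving integrability from a count of irregular balls is familiar from quantitative stratification [6]. For the obstacle problem, stratification by symmetry only gives codimension one. To our knowledge, the integrability results above are new.

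The idea is to weight each irregular ball with a very small power of its local polynomial approximation error. If this error is small, we linearize and obtain a thin obstacle problem, as in [11, 12, 24]. Outside a set of codimension two, one of two things then happens. Either the error decays rapidly on smaller balls, or the contact zone separates the solution into two parts, each with a smooth free boundary.

Section 2 collects known facts. Section 3 introduces the approximation spaces and proves the lower bounds. Section 4 contains the main estimate, Section 5 extends it to degenerate data, and Section 6 proves the rates. We write $A\lesssim B$ if $A\le CB$ with a constant independent of the scales, points and numbers of terms involved. We also write $x=(x',x_d)$, and $\mathcal P_K$ denotes the polynomials of degree at most $K$.

## 2. Obstacle Problems

Let $\Omega\subset\mathbb R^d$ be open, $\beta\ge0$, $L:=\Delta-\beta$ and $f,g\in C^\infty(\Omega)$. We consider solutions $u\in C^{1,1}_{\rm loc}(\Omega)$ of
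$$u\ge g,\qquad -Lu\ge f,\qquad (u-g)(Lu+f)=0.\tag{2.2}$$
The main example is the minimizer of
$$\Pi(v)=\tfrac12\|v\|_a^2-\int_\Omega fv,\qquad \|v\|_a^2=\int_\Omega|\nabla v|^2+\beta v^2,$$
over $\mathcal K=\{v\in H^1_0(\Omega):v\ge g\}$. Put $F:=-f-Lg$. After replacing $u$ by $u-g$, problem (2.2) becomes
$$u\ge0,\qquad Lu\le F,\qquad Lu=F\chi_{\{u>0\}}.\tag{2.3}$$
We write $Z=\{u=0\}$ for the contact zone and $\Gamma=\partial Z\cap\Omega$ for the free boundary. The data are *nondegenerate* if $F>0$ on $Z$.

A point $x\in\Gamma$ with $F(x)>0$ is *regular* if $r^{-2}u(x+r\,\cdot)$ converges, as $r\to0$, to a half-space solution $\frac12F(x)(y\cdot e)_+^2$. Otherwise it is *singular*, and the limit is a nonzero, nonnegative quadratic form. We use the following known results.

**(R.1)** A solution of (2.3) in $B_2$ satisfies $\|u\|_{C^{1,1}(B_1)}\lesssim\inf_{B_1}u+\|F\|_{C^1(B_2)}$, uniformly for bounded $\beta$. This is Harnack's inequality combined with [21, Theorem 2.3].

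**(R.2)** If $F\ge c>0$ on $B_r(x)$ and $x\in\overline{\{u>0\}}$, then $\sup_{B_r(x)}u\ge cr^2/(2d)$. Locally in $\{F>0\}$, one has $\mathcal H^{d-1}(\Gamma\cap B_r(x))\lesssim r^{d-1}$. See [4, 21].

**(R.3)** Near a regular point, $\Gamma$ is smooth and $u$ is smooth up to $\Gamma$. The estimates are stable in the following sense [1, 3, 4, 17]. Let $u_j$ solve (2.3), where $\beta_j\to0$ and $F_j$ is bounded in $C^{K+3}$ and converges to a constant $c>0$. Suppose that $u_j\to u_\infty$ uniformly and that $x$ is a regular point of $u_\infty$ with direction $e_d$. Then, in a fixed neighborhood of $x$ and for large $j$, we have $\{u_j>0\}=\{y_d>\gamma_j(y')\}$, with $\gamma_j$ and $u_j|_{\{u_j>0\}}$ bounded in $C^{K+1}$.

**(R.4)** Let $\beta=0$ and $F\equiv c>0$. At every singular point $x$ outside a set of Hausdorff dimension at most $d-2$, and for every $K$, there is $P\in\mathcal P_K$ with $u(y)=P(y)+\mathcal O(|y-x|^{K+1})$. See [14, Theorem 1.1].

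**(R.5)** Let $v$ be continuous and even in $x_d$ on a ball centered on $H=\{x_d=0\}$. Suppose that $v\ge0$ on $H$, that $\Delta v\le0$, and that $\Delta v=0$ outside $\{v=0\}\cap H$. Then the boundary of $\{v=0\}\cap H$ relative to $H$ has Hausdorff dimension at most $d-2$. See [13].

**(R.6)** If $F\in C^\infty(\Omega)$ and $\theta>0$, then $|F|^\theta\in W^{1,1}_{\rm loc}(\Omega)$. See [15].

## 3. Anisotropic Spline Systems

### 3.1. Best $N$-term approximation

Let $\varphi$ be the tensor product cardinal B-spline of order $m\ge2$. It is nonnegative, supported in $[0,m]^d$ and of class $C^{m-2}$. Define
$$\Sigma_N:=\Big\{\sum_{i=1}^Nc_i\,\varphi\circ T_i:\ c_i\in\mathbb R,\ T_i\text{ affine and invertible}\Big\}.$$
A compactly supported spline wavelet of order $m$ is a combination of boundedly many such functions. This remains true after anisotropic scaling, shearing or rotation.

We first give a benchmark. Let $\overline{B_R}\subset\Omega$ and $u^\circ:=(R^2-|x|^2)_+^2$. The polynomial $L(R^2-|x|^2)^2$ equals $8R^2$ on $\partial B_R$. Hence it can be continued from $B_R$ to a smooth $F$ that is positive outside $B_R$, and $u^\circ$ solves (2.3) for this $F$.

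**Proposition 3.1.** *For $d=2,3$, every $v\in\Sigma_N$ satisfies $\|u^\circ-v\|_{H^1}\gtrsim N^{-3/(d-1)}$. For all $d\ge2$, every combination $v$ of $N$ functions $\varphi(2^j\cdot-k)$, with $j\in\mathbb Z$ and $k\in\mathbb Z^d$, satisfies $\|u^\circ-v\|_{H^1}\gtrsim N^{-3/(2d-2)}$.*

*Proof.* For $e\in S^{d-1}$ and small $h$, let $I_e=\{te:|t-R|<h\}$. On $I_e$ we have $\partial_tu^\circ=-8R^2(R-t)_++\mathcal O(h^2)$. The $L_2(I_e)$-distance of this function from the polynomials of degree $dm$ is $\gtrsim h^{3/2}$. So $\|u^\circ-v\|_{H^1}\gtrsim h^{3/2}$ whenever $v|_{I_e}$ is such a polynomial for half of all directions.

A function $v\in\Sigma_N$ is piecewise polynomial with respect to $\mathcal O(N)$ hyperplanes. A hyperplane $\{x\cdot n=b\}$, $|n|=1$, meets $I_e$ only if $|Re\cdot n-b|<h$. For $d=2,3$, these directions have measure $\lesssim h^{(d-1)/2}$. The first claim follows by choosing $h^{(d-1)/2}=c/N$ with $c$ small.

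For the second claim, choose a dyadic $\delta\in[10dh,20dh)$. The terms with $2^{-j}\ge\delta$ are polynomials on the cubes of the grid $\delta\mathbb Z^d$. Each coordinate of $e$ has an absolutely continuous distribution, so the grid hyperplanes meet $I_e$ for a proportion at most $1/5+o(1)$ of the directions. Each remaining term affects a set of directions of measure $\lesssim h^{d-1}$. Now choose $h^{d-1}=c/N$. □

### 3.2. Simple balls

**Definition 3.2.** Fix an integer $K\ge3$, and let $u\ge0$ be of class $C^{1,1}$. A ball $B_r(x)$ is *simple for $u$* if, after a rotation, $\tilde u:=r^{-2}u(x+r\,\cdot)$ has the following properties in $B_1$.

1. $\{\tilde u=0\}=\{\gamma_-(y')\le y_d\le\gamma_+(y')\}$, where $\gamma_-\le\gamma_+$ and $|D^i\gamma_\pm|\le1$ for $|y'|<1$ and $1\le i\le K+1$.
2. $|D^i\tilde u|\le1$ on $\{\tilde u>0\}$ for $3\le i\le K+1$.

The two graphs may touch, and they need not meet $B_1$. A ball contained in a simple ball is simple. A ball that is simple for $u$ is simple for $cu$ if $0<c\le1$.

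**Lemma 3.3.** *Let $K\ge m\ge20$. There are constants $C$ and $\kappa$, depending only on $d$ and $m$, with the following property. Let $B_1$ be simple for $u$, with $\|u\|_{C^{1,1}(B_1)}\le1$. Let $V=\phi_0+\phi_1u$, where $\operatorname{supp}\phi_i\subset B_{1/8}$ and $\|\phi_i\|_{C^{m-2}}\le1$. Then for every $n\ge1$ there is $v\in\Sigma_{Cn}$, supported in $B_\kappa$, such that*
$$v\ge V,\qquad\|v-V\|_{H^1}^2+\|v-V\|_{L_1}\le Cn^{-6/(d-1)}.$$

*Proof.* Let $W$ be bounded in $C^{m-2}$ and supported in a fixed ball, and let $0<\delta\le1$. Then there is $w$, supported in a fixed larger ball, with
$$w\in\Sigma_{C\delta^{-d}},\qquad w\ge W,\qquad\|w-W\|_{W^{1,\infty}}\lesssim\delta^{17}.\tag{3.4}$$
To obtain $w$, take a spline quasi-interpolant of mesh size $\delta$. Then add $C\delta^{17}$ times one large copy of $\varphi$ that is bounded below on the support of the error. For $\delta=1$, (3.4) also holds if $W$ is only bounded in $W^{1,\infty}$.

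Choose $h=4^{-I}$ comparable to $n^{-2/(d-1)}$. We approximate $\phi_0$ by (3.4) with $\delta=h^{1/5}$. We split $\phi_1u$ into its parts above $\gamma_+$ and below $\gamma_-$. By symmetry it suffices to treat the first part, which we call $V_+$. If the graph of $\gamma_+$ misses $B_{1/8}$, then $V_+$ is treated like $\phi_0$.

Otherwise $|\gamma_+|\le1/2$ for $|x'|\le1/4$. Put $\xi=x_d-\gamma_+(x')$. Since $u$ and $\nabla u$ vanish on the graph, Taylor's formula gives $V_+=\xi^2W_+$ on $\{\xi>0\}$, with $W_+$ bounded in $C^{m-2}$.

Using smooth cutoffs in $\xi$, split $V_+$ into layers $t/4\le\xi\le2t$, for $t=1,4^{-1},\dots,4h$, and a last layer $0\le\xi\le2h$, for which we set $t=h$. Using a partition of unity in $x'$, split layer $t$ into $\mathcal O(t^{-(d-1)/2})$ pieces of width $t^{1/2}$. For a piece whose support contains a point above $z'$, substitute
$$x'=z'+t^{1/2}y',\qquad x_d=\gamma_+(z')+\nabla\gamma_+(z')\cdot(x'-z')+ty_d.$$
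In the variables $y$, the function $\xi/t$ is bounded in $C^{m-2}$ on the support. So the piece is $t^2$ times a function that is supported in a fixed ball and bounded in $C^{m-2}$. In the last layer, the bound holds in $W^{1,\infty}$.

Apply (3.4) with $\delta=(h/t)^{1/5}$ to each piece. Since $d/5<(d-1)/2$, the total number of terms is
$$\lesssim\sum_tt^{-(d-1)/2}(t/h)^{d/5}\lesssim h^{-(d-1)/2}.$$
The errors in layer $t$ have bounded overlap, and their supports have total measure $\lesssim t$. They are bounded by $Ct^2\delta^{17}$, and their gradients by $Ct\delta^{17}$. Hence the total errors in $H^1$ and $L_1$ are bounded, respectively, by multiples of
$$\sum_tt^{3/2}(h/t)^{17/5}\lesssim h^{3/2},\qquad\sum_tt^3(h/t)^{17/5}\lesssim h^3.\qquad\square$$

## 4. Nondegenerate Data

We now count the balls that are not simple. Fix $0<\theta<1$ and an integer $K\ge2+2/\theta$, and set $\alpha:=d-2+3\theta$. Let $\mathcal N(M)$ be the class of solutions of (2.3) in $B_2$ with
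$$F\ge1,\qquad\|F\|_{C^{K+3}(B_2)}+\|u\|_{C^{1,1}(B_2)}+\beta\le M.$$
The local approximation error is
$$\omega(x,r):=r^{-2}\min_{P\in\mathcal P_K}\|u-P\|_{L_\infty(B_r(x))}.$$
For the induction we need a larger quantity. For a ball $B\subset B_2$ of radius $r=r_B$, with all norms taken in $L_\infty(B)$, put
$$E(B):=\min_{P\in\mathcal P_K}\Big\{r^{-2}\|u-P\|+\|F-LP\|+\big(r\|D^3P\|\big)^K\Big\}+r^{K-2}.$$
The third term forces $P$ to be almost quadratic when $E$ is small, yet it decays at high order under rescaling. Using the same polynomial on a smaller ball gives
$$E(B')\le(r_B/r_{B'})^2E(B)\qquad\text{for }B'\subset B.\tag{4.5}$$

### 4.1. Limits of rescaled solutions

Consider a sequence of solutions in $\mathcal N(M)$ and of balls in $B_2$ with radii $r_j\to0$. Rescale these balls to the unit ball as in Definition 3.2. We obtain solutions $u_j$ with contact zones $Z_j$, data $F_j$ and operators $L_j=\Delta-\beta_j$, where $\beta_j\to0$. Let $E_j(x,\rho)$ be the value of $E$ on the original ball corresponding to $B_\rho(x)$, and let $E_j:=E_j(0,1)$.

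**Lemma 4.1.** *After passing to a subsequence, we can write $B_1=\mathcal G\cup\mathcal F\cup\mathcal S$ such that:*

1. *every $x\in\mathcal G$ is the center of a fixed ball that is simple for $u_j$ for all large $j$;*
2. *for $x\in\mathcal F$ and all small $\rho$, we have $\limsup_jE_j(x,\rho)/E_j\le C_x\rho^{K-2}$;*
3. *$\mathcal S$ has Hausdorff dimension at most $d-2$.*

*Proof.* The Hessians $D^2u_j$ are uniformly bounded. By interior estimates for $D^2u_j$, a point belongs to $\mathcal G$ if $u_j>0$ on a fixed neighborhood of it for all large $j$.

We may therefore assume that every $u_j$ has a zero in $B_1$. Along a subsequence, $F_j\to c\ge1$ and $u_j\to u_\infty$ in $C^1$, where $\Delta u_\infty=c\chi_{\{u_\infty>0\}}$. The set $\{u_\infty>0\}$ belongs to $\mathcal G$. We may also assume that either $\inf_jE_j>0$ or $E_j\to0$.

*Step 1: the case $\inf_jE_j>0$.* Interior points of $\{u_\infty=0\}$ belong to $\mathcal G$ by (R.2). Regular points belong to $\mathcal G$ by (R.3), since the bounds in Definition 3.2 hold once the radius is small enough. Let $\mathcal S$ be the exceptional set in (R.4).

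At any other singular point $x$, let $P$ be the polynomial from (R.4). For small $\rho$, we have $u_\infty>0$ on a ball in $B_\rho(x)$ of radius comparable to $\rho$. There $\Delta(u_\infty-P)$ equals the polynomial $c-\Delta P$. Testing this identity and using the equivalence of norms on $\mathcal P_K$ gives $|c-\Delta P|\le C_x\rho^{K-1}$ on $B_\rho(x)$. Taking $P$ in the definition of $E$ now shows that $x\in\mathcal F$.

*Step 2: linearization.* From now on $E_j\to0$. Let $P_j$ be the rescaled minimizing polynomials, and put
$$w_j:=\frac{u_j-P_j}{E_j},\qquad q_j:=\frac{F_j-L_jP_j}{E_j}.$$
Then $|w_j|\le1$, $|q_j|\le1$ and $|D^3P_j|\le E_j^{1/K}$. The function $F_j$ differs from a polynomial in $\mathcal P_K$ by $\mathcal O(r_j^{K-1})=o(E_j)$. So we may assume that $q_j$ converges uniformly to a polynomial $q$.

The limit $u_\infty=\lim P_j$ is a quadratic polynomial that is nonnegative on the ball. Its zero set $Z_\infty$ in the ball is empty or part of an affine subspace. If $\dim Z_\infty\le d-2$, take $\mathcal S=Z_\infty$. Otherwise, after a rigid motion, $u_\infty=cx_d^2/2$ and the ball lies in $\{|x'|\le2,\ |x_d|\le2\}$.

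On this cylinder, $\partial_d^2P_j\ge1/2$ for large $j$. Let $\gamma_j(x')$ be the minimum point of $P_j(x',\cdot)$ and $\psi_j(x')$ the minimum value. Then $\gamma_j\to0$ with all derivatives. With $\xi:=x_d-\gamma_j(x')$ and $U_j:=P_j-\psi_j$, we have
$$U_j\ge\xi^2/4,\qquad U_j=0\ \text{ on }\{\xi=0\}.$$

We claim that
$$\psi_j=\pi_j+o(E_j)\ \text{ in }C^2,\quad\text{with polynomials }\pi_j\text{ of bounded degree.}\tag{4.6}$$
Write $P_j=p_j+E_j^{1/K}R_j$, where $p_j$ is quadratic and $R_j$ is bounded in $\mathcal P_K$. For small $|\eta|$, the minimum of $p_j+\eta R_j$ over $x_d$ is a smooth function of $(x',\eta)$, with bounds independent of $j$. Since $\partial_d^2p_j$ is constant, implicit differentiation shows that its $\eta$-derivatives of order at most $K$ at $\eta=0$ are polynomials in $x'$ of bounded degree. Taylor expansion to order $K$ leaves a remainder $\mathcal O(E_j^{(K+1)/K})$. This proves (4.6).

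Suppose first that $\|\pi_j\|/E_j\to\infty$. We may assume that $\pi_j/\|\pi_j\|\to\pi\ne0$. Let $x\in Z_\infty$ with $\pi(x')\ne0$. Since $u_j\ge0$, we have $\psi_j\ge-E_j$ near $x'$, and so $\pi(x')>0$. It follows that $u_j\ge\psi_j-E_j>0$ on a fixed neighborhood of $x$. In this case we take $\mathcal S=Z_\infty\cap\{\pi=0\}$.

It remains to treat the case where $\psi_j/E_j$ converges in $C^2$ to a polynomial $\pi$.

*Step 3: the thin obstacle problem.* The functions $v_j:=(u_j-U_j)/E_j=w_j+\psi_j/E_j$ are bounded. They satisfy
$$\Delta v_j=Q_j-\frac{F_j}{E_j}\chi_{Z_j},\qquad v_j\ge0\ \text{ on }\{\xi=0\},\qquad v_j\le-\frac{\xi^2}{4E_j}\ \text{ on }Z_j,\tag{4.7}$$
where $Q_j$ converges uniformly to the polynomial $Q=q+\Delta\pi$.

The following estimates hold on compact subsets of the ball. Comparison on each side of the graph $\{\xi=0\}$ gives $v_j\ge-C|\xi|$. By (4.7), it follows that $|\xi|\le CE_j$ on $Z_j$.

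Let $z\in Z_j$, and let $\rho\ge E_j$ be small. On $B_{2\rho}(z)$ we have $v_j\ge-C\rho$. The mean of $v_j$ over this ball is at most $v_j(z)+C\rho^2\le C\rho^2$. Hence the mean of $v_j^+$ is at most $C\rho$. Since $\{v_j>0\}$ misses $Z_j$, we have $\Delta v_j^+\ge-C$, and so $v_j\le C\rho$ on $B_\rho(z)$. Thus
$$|v_j|\le C\big(\operatorname{dist}(\cdot,Z_j)+E_j\big).$$
Interior gradient estimates off $Z_j$ now give $|v_j(x)-v_j(y)|\le C(|x-y|+E_j)$.

A subsequence therefore converges locally uniformly to a continuous function $v$. It satisfies $v\ge0$ on $Z_\infty$ and $\Delta v=Q-\mu$, where $\mu\ge0$ is supported in $Z_0:=Z_\infty\cap\{v=0\}$.

Let $R$ be a polynomial with $\Delta R=Q$ that vanishes on $\{x_d=0\}$. Locally, the even part of $v-R$ satisfies the hypotheses of (R.5). Hence the boundary $\mathcal S_1$ of $Z_0$ relative to $Z_\infty$ has dimension at most $d-2$.

In the relative interior of $Z_0$, the function $v-R$ extends harmonically from either side by odd reflection. There $\mu$ has the real analytic density $\ell=\partial_d^-v-\partial_d^+v\ge0$. Near a point of $\operatorname{supp}\mu$, this density does not vanish identically. So $\mathcal S_2:=\{\ell=0\}\cap\operatorname{supp}\mu$ also has dimension at most $d-2$. We set $\mathcal S:=\mathcal S_1\cup\mathcal S_2$.

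*Step 4: points $x\notin\operatorname{supp}\mu$ belong to $\mathcal F$.* Near $x$, the limit $w=v-\pi$ of $w_j$ is smooth and satisfies $\Delta w=q$. Let $T$ be its Taylor polynomial of degree $K$ at $x$. Using $P_j+E_jT$ in the definition of $E$, with norms on $B_\rho(x)$, we obtain
$$\limsup_j\frac{E_j(x,\rho)}{E_j}\le\rho^{-2}\|w-T\|+\|\Delta(w-T)\|+\rho^K+\rho^{K-2}\le C_x\rho^{K-2}.$$

*Step 5: the remaining points belong to $\mathcal G$.* Such a point lies in the relative interior of $Z_0$ and has positive density. Translate it to the origin, and put $b=\frac12(\partial_d^+v+\partial_d^-v)(0)$.

For this step only, replace $P_j$ by $P_j+bE_jx_d$, and redefine $\gamma_j,\psi_j,U_j,v_j$ accordingly. This changes $\psi_j$ by $bE_j\gamma_j+\mathcal O(E_j^2)=o(E_j)$. The proof of (4.6) still applies, so $\psi_j/E_j\to\pi$ in $C^2$ and (4.7) remains valid. The limit $v$ is replaced by $v-bx_d$. Hence, for some $\delta>0$,
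$$v\le-\tfrac14\ell(0)|x_d|\qquad\text{for }|x'|\le2\delta,\ |x_d|\le2\delta.$$

We use a barrier of a standard type, cf. [11, Section 9]. Let $|Q_j|\le C_0$ and $A:=2d+C_0$. Choose $0<\sigma<\delta$ with $A\sigma^2<\delta^2/2$ and $A\sigma<\ell(0)/8$. For $|z'|\le\delta$, set
$$\Phi:=|x'-z'|^2-A\xi^2\qquad\text{on }D:=\{|x'-z'|<\delta,\ |\xi|<\sigma\}.$$
For large $j$, uniformly in $z'$, the following hold:

- $v_j\le\Phi$ on $\partial D$, by uniform convergence and the choice of $\sigma$;
- $v_j\le\Phi$ on $Z_j\cap D$, by (4.7);
- $v_j-\Phi$ is subharmonic in $D\setminus Z_j$, because $\Delta(\xi^2)\ge1$.

The maximum principle gives $v_j\le\Phi$ in $D$. At the point $(z',\gamma_j(z'))$, this says that $u_j=0$.

Thus $u_j$ and its gradient vanish on the graph $\{\xi=0\}$ near the origin. Each of the functions $u_j\chi_{\{\pm\xi>0\}}$ is therefore itself a solution of (2.3) there. These functions converge to the half-space solutions $\frac c2(\pm x_d)_+^2$. Applying (R.3) to each of them shows that a fixed small ball about the origin is simple for all large $j$. □

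### 4.2. Counting non-simple balls

We write $\frac12B$ for the concentric ball of half the radius.

**Proposition 4.2.** *There is $J=J(d,\theta,K,M)$ with the following property. Let $u\in\mathcal N(M)$, and let $B\subset B_2$ have radius $r\le1/J$. Then there are at most $J$ balls $B'\subset B$, with radii in $[r/J,r/2]$, such that the balls $\frac12B'$ cover $\frac12B$ and*
$$\sum_{B'\text{ not simple}}r_{B'}^\alpha E(B')^\theta\le\tfrac12\,r^\alpha E(B)^\theta.\tag{4.8}$$

*Proof.* Suppose that the assertion fails for $J=j$, for every $j$. Apply Lemma 4.1 to the counterexamples. All balls below are centered in $\overline{B_{1/2}}$ and have radii $\rho\le1/2$.

Cover $\mathcal S\cap\overline{B_{1/2}}$ by halves of balls with $\sum\rho^{d-2+\theta}\le1/8$. By (4.5), these balls contribute at most $1/8$ to the normalized sum
$$\sum\rho^\alpha\big(E_j(x,\rho)/E_j\big)^\theta.$$

For $x\in\mathcal F\cap\overline{B_{1/2}}$, choose an admissible radius $\rho_x$ with $C_x^\theta\rho_x^{3\theta}\le10^{-d}/8$. Since $\theta(K-2)\ge2$, the upper limit of the corresponding term is at most $10^{-d}\rho_x^d/8$. By Vitali's lemma, we can select centers such that the balls $B_{\rho_x/10}(x)$ are disjoint and the balls $B_{\rho_x/2}(x)$ cover this set. The upper limits of the selected terms add up to at most $1/8$.

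Cover $\mathcal G\cap\overline{B_{1/2}}$ by halves of balls that are simple for large $j$. Finally, extract a finite subcover of $\overline{B_{1/2}}$. This fixed finite family satisfies (4.8) for all large $j$, a contradiction. □

**Theorem 4.3.** *Let $u\in\mathcal N(M)$ and $0<r\le1$. Let $X\subset B_1$ be an $r$-separated set such that none of the balls $B_r(x)$, $x\in X$, is simple. Then*
$$\sum_{x\in X}\omega(x,r)^\theta\le C(d,\theta,K,M)\,r^{2-d-3\theta}.$$

*Proof.* We may assume that $r\le1/(2J)$. Cover $B_1$ by the halves of boundedly many balls of radius $1/J$ in $B_2$. On these balls $E\le C$. Apply Proposition 4.2 repeatedly to every ball that is not simple. By (4.8), the non-simple balls of the resulting tree satisfy $\sum r_B^\alpha E(B)^\theta\le C$.

For $x\in X$, follow a branch of balls with $x\in\frac12B$. Let $B$ be the last one with $r_B\ge2r$. It contains $B_r(x)$, so it is not simple. It therefore has a successor, whose radius is less than $2r$. Hence $r_B\le2Jr$ and $\omega(x,r)\lesssim E(B)$. Each $B$ is assigned to boundedly many points of $X$, which proves the claim. □

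## 5. General Smooth Data

Now let $u$ solve (2.3) with an arbitrary $F\in C^\infty(\Omega)$, and let $\theta,K$ be as in Section 4. Fix a compact set $\Omega_0\subset\Omega$, a number $\kappa\ge16$, and $r_0\le1$ with $2\kappa r_0<\operatorname{dist}(\Omega_0,\partial\Omega)$. All centers lie in $\Omega_0$, and all radii have the form $2^{-j}r_0$. Constants may depend on these choices and on $u$, $F$ and $\beta$.

### 5.1. Critical and degenerate balls

Define the amplitude
$$a(x,r):=\|F\|_{L_\infty(B_{\kappa r}(x))}+r^{K+3}.$$
By interpolation,
$$r^i|D^iF|\lesssim a(x,r)\quad\text{on }B_{\kappa r}(x),\qquad0\le i\le K+3.\tag{5.9}$$
A pair $(x,r)$ with $\operatorname{dist}(x,Z)<2r$ is called

- *critical* if $B_r(x)$ is not simple for $u/a(x,r)$;
- *degenerate* if $\inf_{B_{\kappa r}(x)}F<a(x,r)/2$.

By convention, all pairs $(x,r_0)$ are both critical and degenerate.

**Lemma 5.1.** *Let $\operatorname{dist}(x,Z)<2r$ or $r=r_0$. Then $|D^iu|\lesssim a(x,r)r^{2-i}$ on $B_{8r}(x)$ for $i\le2$, and in particular $\omega(x,r)\lesssim a(x,r)$. If $|y-x|\le r$ and $(y,r/2)$ is not critical, then $B_{r/2}(y)$ is simple for $u/(Ca(x,r))$.*

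*Proof.* The first assertion follows from (R.1) and (5.9), and it is trivial for $r=r_0$. For the second, there are two cases. If $B_{r/2}(y)$ is simple for $u/a(y,r/2)$, we use $a(y,r/2)\le a(x,r)$. Otherwise $Lu=F$ on $B_r(y)$, and we use interior estimates. □

**Lemma 5.2.** *Let $t\ge\theta$, and let $X$ be an $r$-separated set of points $x$ for which $(x,r)$ is degenerate. Then $\sum_{x\in X}a(x,r)^t\lesssim r^{1-d+2t-2\theta}$.*

*Proof.* We may assume that $r<r_0$. We first show that, locally uniformly,
$$F(y)\ge0\quad\text{and}\quad|\nabla F(y)|\lesssim F(y)^{1/2}\qquad\text{for }y\in Z.\tag{5.10}$$
For a unit vector $e$ and small $\rho$, let $G$ be the Green function of $-\Delta$ on $B_\rho(y+\rho e/2)$ with pole $y$. Explicit calculation gives
$$\int G=c_1\rho^2,\qquad\int G(x)(x-y)\,dx=c_2\rho^3e,\qquad c_1=\frac3{8d},\quad c_2=\frac3{8d(d+2)}.$$
We have $u\ge0=u(y)$ and $\Delta u\le F+\beta u$, and $u\lesssim\rho^2$ on this ball. Hence
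$$0\le\int G\,(F+\beta u)\le c_1\rho^2F(y)+c_2\rho^3e\cdot\nabla F(y)+C\rho^4.$$
Letting $\rho\to0$ gives $F(y)\ge0$. Choosing $e$ opposite to $\nabla F(y)$ and optimizing $\rho$ gives (5.10).

For $x\in X$, pick $y\in Z\cap B_{2r}(x)$. By (5.10), we have $|F-F(y)|\le F(y)/8+Cr^2$ on $B_{\kappa r}(x)$. Degeneracy then forces $F(y)\lesssim r^2$, so $a:=a(x,r)\lesssim r^2$. It therefore suffices to prove $\sum_Xa^\theta\lesssim r^{1-d}$.

The points with $a\le4r^{K+3}$ contribute $\mathcal O(r^{2-d})$. At any other point, degeneracy and $F(y)\ge0$ show that $F$ oscillates by at least $a/4$ on $B_{\kappa r}(x)$. By (5.9) with $i=2$, we have $|\nabla F|\gtrsim a/r$ on a fixed proportion of this ball. Consequently
$$\int_{B_{\kappa r}(x)}\big|\nabla|F|^\theta\big|\gtrsim a^\theta r^{d-1}.$$
These balls have bounded overlap, so (R.6) completes the proof. □

**Theorem 5.3.** *Let $t\ge\theta$, and let $X$ be an $r$-separated set of points $x$ for which $(x,r)$ is critical. Then*
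$$\sum_{x\in X}a(x,r)^t\,\omega(x,r)^\theta\lesssim r^{\min\{2,\,1+2t\}-d-3\theta}.\tag{5.11}$$
*If $F>0$ on $Z$, the minimum can be replaced by $2$.*

*Proof.* Let $r<r_0$. For $x\in X$, let $R(x)\ge r$ be the smallest radius for which $(x,R(x))$ is degenerate. We show that $X_R:=\{x\in X:R(x)=R\}$ contributes at most
$$CR^{2t-1+\theta}\,r^{2-d-3\theta}.\tag{5.12}$$
For $R=r$, this follows from Lemma 5.2, since $\omega$ is bounded.

For $R>r$, choose a maximal $R/2$-separated subset $\{x_i\}$ of $X_R$. The pairs $(x_i,R/2)$ are not degenerate, so $F\ge A_i:=a(x_i,R/2)/2$ on $B_{\kappa R/2}(x_i)$. By (5.9) and Lemma 5.1, the functions
$$y\mapsto A_i^{-1}(R/2)^{-2}\,u(x_i+Ry/2)$$
belong to one class $\mathcal N(M)$.

For $x\in X_R\cap B_{R/2}(x_i)$, we have $A_i\le a(x,r)\le a(x_i,R)$. In particular, $B_r(x)$ is not simple for $u/A_i$. Since $A_i\lesssim1$, Theorem 4.3 bounds the contribution of these points by $Ca(x_i,R)^t(R/r)^{d-2+3\theta}$. The set $\{x_i\}$ splits into boundedly many $R$-separated sets, so Lemma 5.2 gives (5.12).

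Summing over dyadic $R$ proves (5.11). If $F>0$ on $Z$, then $R(x)$ is bounded below, which gives the last assertion. □

### 5.2. Regularity up to the free boundary

**Theorem 5.4.** *Let $u$ solve (2.2) with $f,g\in C^\infty(\Omega)$, and let $\Omega_0\subset\Omega$ be compact. Then*
$$D^ku\in L_p\big(\Omega_0\cap\{u>g\}\big)\qquad\text{for }3\le k\le6,\quad0<p<\frac2{k-2}.$$
*If the data are nondegenerate, this holds for all $k\ge3$. In that case the second fundamental form $\mathrm{II}$ of the regular part $\Gamma_{\rm reg}$ of the free boundary satisfies*
$$\int_{\Gamma_{\rm reg}\cap\Omega_0}|\mathrm{II}|^p\,d\mathcal H^{d-1}<\infty\qquad\text{for }0<p<1.$$

*Proof.* We may assume that $g=0$. Take $\theta\le p/2$ small and $K\ge\max\{2k,2+2/\theta\}$. Let $u(x)>0$, and let $\rho$ be the largest radius for which $(x,\rho)$ is not critical. Let $P_r\in\mathcal P_K$ be a best uniform approximation of $u$ on $B_r(x)$. Then
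$$|D^k(P_{r/2}-P_r)(x)|\lesssim r^{2-k}\omega(x,r).$$

By Lemma 5.1, the ball $B_\rho(x)$ is simple for $u/(Ca(x,2\rho))$. So it contains a cone of fixed opening with vertex $x$ on which $u>0$ and $|D^{K+1}u|\lesssim a(x,2\rho)\rho^{1-K}$. Interpolation on this cone, together with $\omega\lesssim a$ and $K\ge2k$, gives
$$|D^k(u-P_{2\rho})(x)|\lesssim\rho^{2-k}\big(a(x,2\rho)\,\omega(x,2\rho)\big)^{1/2}.$$
Telescoping yields
$$|D^ku(x)|\lesssim1+\sum_rG_r(x),\tag{5.13}$$
where $G_r(x):=r^{2-k}(a\omega)^{1/2}(x,r)$ if $(x,r)$ is critical, and $G_r(x):=0$ otherwise.

We have $G_r^p\lesssim r^{(2-k)p}a^{p-\theta}\omega^\theta$. In each cube of a grid of width $r$, pick a point where $G_r$ is nearly maximal. Theorem 5.3 then gives
$$\int_{\Omega_0}G_r^p\lesssim r^{\min\{2,\,1+2p\}-(k-2)p-5\theta}.$$
For $k\le6$, the condition $(k-2)p<2$ implies $(k-2)p<1+2p$. So the exponent is positive for small $\theta$, and the series in (5.13) converges in $L_p$. For nondegenerate data the minimum is replaced by $2$, and every $k$ is allowed.

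Now let the data be nondegenerate and $x\in\Gamma_{\rm reg}$. By (R.3), the pair $(x,r)$ is not critical for small $r$, so (5.13) holds for the one-sided derivatives at $x$. On $\Gamma_{\rm reg}$ we have $D^2u=F\,\nu\otimes\nu$, where $\nu$ is the unit normal. Tangential differentiation gives $|\mathrm{II}|\lesssim|D^3u|$. By (R.2), each grid cube carries surface measure $\mathcal O(r^{d-1})$. For $k=3$ we therefore obtain $\int_{\Gamma\cap\Omega_0}G_r^p\,d\mathcal H^{d-1}\lesssim r^{1-p-3\theta}$, which is summable for small $\theta$. □

**Remark 5.5.** The threshold $2/(k-2)$ cannot be raised. Let $\beta=0$ and $t=|(x_1,x_2)|$, and define
$$U_\rho=\tfrac14(t^2-\rho^2)-\tfrac12\rho^2\log(t/\rho)\quad\text{for }t>\rho,\qquad U_\rho=0\quad\text{for }t\le\rho.$$
This function solves (2.3) with $F=1$, and $\int_{B_1\cap\{t>\rho\}}|D^kU_\rho|^p\gtrsim\rho^{2-(k-2)p}$. Multiply it by a nonnegative cutoff in $t$ that equals $1$ for $t\le1/2$. The product solves (2.3) with data bounded in every $C^l$, uniformly for $\rho\le1/4$. Now add disjoint rescaled copies, with rapidly decreasing amplitudes and with parameters $\rho$ that decrease much faster. This gives a solution with smooth data for which the integrability fails whenever $p>2/(k-2)$.

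## 6. Adaptive Approximation of EVIs

### 6.1. Rates of best $N$-term approximation

**Theorem 6.1.** *Let $d\ge2$, $m\ge20$ and $0<s<s_d$. Let $u$ solve (2.2) with $f,g\in C^\infty(\Omega)$, let $\zeta\in C_c^\infty(\Omega)$, and let $\Omega'\subset\Omega$ be compact. Then for every $N$ there is $v_N\in\Sigma_N$ with $v_N\ge\zeta u$ and*
$$\|v_N-\zeta u\|_{H^1(\mathbb R^d)}^2+\int_{\Omega'}|F|\,(v_N-\zeta u)\lesssim N^{-2s}.\tag{6.14}$$

*Proof.* Since $17/d>2s$, (3.4) gives the corresponding estimate for any smooth, compactly supported function in place of $\zeta u$. So we may assume that $g=0$.

Choose $s<s_1<s_d$ and define $\tau$ by $1/\tau=s_1+1/2$. From $(d-2)s_1<2$ and $(d-1)s_1<7/2$ we obtain
$$\tau(1+d/2)+\min\{2,1+2\tau\}-d>3\theta\tag{6.15}$$
for all small $\theta$. Fix such a $\theta\le\tau$, and let $K\ge\max\{m,2+2/\theta\}$. Let $\kappa\ge16$ be at least the constant in Lemma 3.3. Let $\Omega_0$ be a compact neighborhood of $\operatorname{supp}\zeta$ in $\Omega$, and let $r_0$ be small.

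*Step 1: active indices.* For $\lambda=(j,k)$, put $r_\lambda=2^{-j}r_0$ and $\varphi_\lambda(x)=\varphi(8m\sqrt d\,x/r_\lambda-k)$. If $x_\lambda$ is the center of its support, then $\operatorname{supp}\varphi_\lambda\subset B_{r_\lambda/8}(x_\lambda)$. Each level forms a partition of unity. The refinement equation reads
$$\varphi_\lambda=\sum_\mu c_{\lambda\mu}\varphi_\mu,\qquad c_{\lambda\mu}\ge0,\qquad\sum_\lambda c_{\lambda\mu}=1,$$
where $\mu$ runs over the boundedly many children of $\lambda$ on the next level. We write $a_\lambda$ and $\omega_\lambda$ for the values at $(x_\lambda,r_\lambda)$, and $P_\lambda$ for a corresponding best polynomial.

On level zero, an index is *active* if $\operatorname{supp}\varphi_\lambda$ meets $\operatorname{supp}\zeta$. Given $0<\eta<1/2$, a child $\mu$ of an active index is *active* if $(x_\mu,r_\mu)$ is critical and
$$a_\mu\omega_\mu r_\mu^{d+2}>\eta^2.$$
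There are $\mathcal O(|\log\eta|)$ active levels. Put $e_\lambda:=a_\lambda r_\lambda^{1+d/2}$. By Lemma 5.1, active indices satisfy $e_\lambda\gtrsim\eta$. Those of positive level also satisfy $\omega_\lambda\gtrsim\eta^2$. By Theorem 5.3 and (6.15),
$$\sum_{\lambda\text{ active}}e_\lambda^\tau\lesssim1+\eta^{-2\theta}\sum_{\lambda\text{ active}}r_\lambda^{\tau(1+d/2)}a_\lambda^\tau\omega_\lambda^\theta\lesssim\eta^{-2\theta}.\tag{6.16}$$

*Step 2: decomposition.* On level zero, write $\zeta u=\sum\zeta\varphi_\lambda P_\lambda+\sum\zeta\varphi_\lambda(u-P_\lambda)$. For each active $\lambda$, level by level, substitute
$$\varphi_\lambda(u-P_\lambda)=\sum_\mu c_{\lambda\mu}\varphi_\mu(P_\mu-P_\lambda)+\sum_\mu c_{\lambda\mu}\varphi_\mu(u-P_\mu)$$
and collect equal terms. All coefficients stay in $[0,1]$. In the end, $\zeta u$ is a sum of boundedly many pieces for each active $\lambda$. Up to their coefficients, the pieces are of three kinds:

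1. $\zeta\varphi_\mu(P_\mu-P_\lambda)$ for a child $\mu$, or $\zeta\varphi_\lambda P_\lambda$ on level zero;
2. $\zeta\varphi_\mu(u-P_\mu)$ for a child $\mu$ that is not critical;
3. $\zeta\varphi_\mu(u-P_\mu)$ for a critical child $\mu$ with $a_\mu\omega_\mu r_\mu^{d+2}\le\eta^2$.

*Step 3: approximation of the pieces.* For an error function $z\ge0$, put $\mathcal E(z):=\|z\|_{H^1}^2+\int_{\Omega'}|F|z$.

By Lemma 5.1, a piece of the first or second kind, rescaled to the unit ball and divided by $Ca_\lambda r_\lambda^2$, satisfies the hypotheses of Lemma 3.3. Apply that lemma with $n_\lambda=\lceil(e_\lambda/\eta)^\tau\rceil\lesssim(e_\lambda/\eta)^\tau$. The error $z\ge0$ is supported in $B_{\kappa r_\lambda}(x_\lambda)$, where $|F|\le a_\lambda$. Since $s_1<3/(d-1)$ and $2-2s_1\tau=\tau$, we get
$$\mathcal E(z)\lesssim e_\lambda^2n_\lambda^{-2s_1}\le\eta^2(e_\lambda/\eta)^\tau.$$

A piece of the third kind is bounded above by the single term $C\omega_\mu r_\mu^2\varphi_\mu$. Lemma 5.1 and interpolation give $|\nabla(u-P_\mu)|\lesssim(a_\mu\omega_\mu)^{1/2}r_\mu$ on its support. So the error satisfies $\mathcal E(z)\lesssim a_\mu\omega_\mu r_\mu^{d+2}\le\eta^2$.

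On each level the errors have bounded overlap. We sum over the levels with the Cauchy–Schwarz inequality and use (6.16). This gives $v\ge\zeta u$ with $\mathcal O(\eta^{-\tau-2\theta})$ terms and
$$\mathcal E(v-\zeta u)\lesssim|\log\eta|\,\eta^{2s_1\tau-2\theta}.$$
If $\theta$ was chosen so small that $(s_1\tau-\theta)/(\tau+2\theta)>s$, this proves (6.14) for large $N$. For bounded $N$, a multiple of one large copy of $\varphi$ suffices. □

### 6.2. Galerkin approximation

Let $\Omega$ be bounded and smooth. We impose the boundary condition by a weight, as in [16]. Fix $\varrho\in C^\infty(\overline\Omega)$ that is positive in $\Omega$, with $\varrho=0$ and $\nabla\varrho\ne0$ on $\partial\Omega$.

**Corollary 6.2.** *Let $f,g\in C^\infty(\overline\Omega)$ with $g<0$ on $\partial\Omega$, and let $u$ minimize $\Pi$ over $\mathcal K$. Let $m\ge20$ and $0<s<s_d$. For every $N$ there is a space $V_N\subset H^1_0(\Omega)$, spanned by $N$ functions $\varrho\,(\varphi\circ T_i)$, such that $\mathcal K\cap V_N\neq\emptyset$ and the minimizer $u_N$ of $\Pi$ over $\mathcal K\cap V_N$ satisfies*
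$$\|u-u_N\|_{H^1(\Omega)}\lesssim N^{-s}.$$

*Proof.* The contact zone $Z$ is compact in $\Omega$, and $u$ is smooth on $\overline\Omega\setminus Z$. Choose $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $Z$. Then
$$u/\varrho=(\zeta/\varrho)(u-g)+W,$$
where $W$ extends to a function in $C_c^\infty(\mathbb R^d)$. Apply Theorem 6.1 with $\Omega'=Z$ to the first term and (3.4) to the second, and multiply the result by $\varrho$. This defines $V_N$ and a function $v\in V_N$ with $v\ge u\ge g$ and
$$\|v-u\|_a^2+\int_ZF(v-u)\lesssim N^{-2s}.$$
Since $-Lu-f=F\chi_Z$, every $w\in\mathcal K$ satisfies
$$\Pi(w)-\Pi(u)=\tfrac12\|w-u\|_a^2+\int_ZF(w-u),$$
and the last integral is nonnegative. Hence
$$\tfrac12\|u_N-u\|_a^2\le\Pi(u_N)-\Pi(u)\le\Pi(v)-\Pi(u)\lesssim N^{-2s}.\qquad\square$$

## 7. Conclusions and Outlook

For the obstacle problem with smooth data, we have determined the worst-case exponent of interior $N$-term approximation by affine copies of a high-order B-spline. It is $3$ in two dimensions and $3/2$ in three dimensions. Isotropic spline wavelets cannot guarantee more than $3/2$ and $3/4$. In these dimensions, neither singular points nor degenerate data lead to a lower exponent than a spherical free boundary does.

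For $d\ge4$ our rates still exceed the isotropic barrier, but we have not shown that they are optimal. For $d\ge5$ the bound $2/(d-2)$ comes from refining isotropically near sets of codimension two. To reach $3/(d-1)$ by this approach, one would have to resolve these sets anisotropically as well. We have not tried to minimize the spline order. It remains open whether an adaptive solver can find the spaces $V_N$ and compute $u_N$ at a cost close to $N$.
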